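# A Sharp Growth Threshold for Nondecreasing Common Delays in Distributed Subgradient Projection with Nonidentical Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how fast the delay may grow in the subgradient projection algorithm of Lin, Ren and Song, where each agent gives weight $\sigma\in(0,1)$ to its current state and reads all other information with one common delay $\rho_k$. The delay increases by zero or one at each step, and the step sizes $\alpha_k$ are nonincreasing and square summable. The convex constraint sets are compact with a common interior point. The switching graphs are uniformly jointly strongly connected, with nonvanishing doubly stochastic weights and self-weights uniformly larger than $\sigma$. First, we show that the agents converge to a common minimizer for every such problem if and only if $\sum_k\alpha_k/(\rho_k+1)=\infty$ and all solutions of one scalar delay equation converge. Then we show that the latter property holds whenever
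$$\limsup_{k\to\infty}\frac{\rho_k^3}{k\ln\ln k}<\frac{48\sigma}{(1-\sigma)^2},$$
and we construct a delay for which the ratio tends to exactly this constant and three agents oscillate forever, whatever the step sizes. Finally, for $\rho_k=\lfloor k^\beta\rfloor$ with $0<\beta<1/2$, we show that convergence can be guaranteed if and only if $\beta\le 1/3$.

*Key words:* Distributed optimization, Nonidentical constraints, Unbounded delays, Lower bounds, Law of the iterated logarithm.

## 1 Introduction

In distributed optimization, a group of agents minimizes a sum of private convex functions by exchanging estimates with neighbors. A subgradient method for this task is analyzed in [1], and projections on local constraint sets are added in [2]. Lin, Ren and Song [3] treat nonidentical constraints, switching directed graphs and communication delays together. Their algorithm pads all delays to a common value $\rho$ and gives a common weight $\sigma$ to each agent's undelayed state. They prove convergence to a common minimizer for every finite $\rho$. Related extensions concern more general step sizes [4], unbounded constraint sets [5], and convergence rates under a constant delay [6].

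When the delays are unbounded, even agreement can fail [7, Ch. 7]. Consensus and push-sum algorithms are shown in [8] to tolerate intercommunication intervals of logarithmic growth. In [9], the delays are random and unbounded but are dominated by one random variable with a finite moment. Polynomially growing delays are allowed in [10], where stale gradients update a single shared iterate. These results do not identify the largest delay tolerated by the algorithm of [3].

The closest work on the underlying scalar problem is that of de Bruijn [11, 12]. For the equation $x^{-a}h'(x)+h(x)-h(x-1)=0$, convergence gives way to persistent oscillation at $a=1/2$. After a change of time, this is an equation with a particular smooth delay of order $t^{a/(1+a)}$, so the exponent $1/3$ already appears there. Nonconvergence of other self-averaging sequences is studied in [13], and a sharp threshold for a different class of averaging recursions is given in [14].

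We let the common delay in [3] increase with time. The paper makes three contributions, all under Assumptions 1–5 below. Apart from the delay, these are the assumptions of [3] with two additions: the step sizes are nonincreasing, and the self-weights exceed $\sigma$ by a fixed margin. First, we reduce the constrained, switching problem exactly to a scalar equation and a step-size condition. Second, we find the worst-case critical growth of delays with increments in $\{0,1\}$, including its constant. It is $(c^*k\ln\ln k)^{1/3}$, where
$$c^*=\frac{48\sigma}{(1-\sigma)^2}.$$
To our knowledge, this threshold is new even for the scalar equation. Third, we show that the plain power laws $\lfloor k^\beta\rfloor$ with $1/3<\beta<1/2$ also destroy convergence. Our method follows the information backward in time as a random walk and determines whether two such walks can avoid each other.

**Notations.** $\mathcal I=\{1,\dots,n\}$; $\|\cdot\|$ is the Euclidean norm; $P_Y$ is the projection on a closed convex set $Y$; $\mathbf 1$ is the all-ones vector; $\operatorname{sgn}0=0$; $u_k\sim v_k$ means $u_k/v_k\to1$. The number $\sigma\in(0,1)$ is fixed and $\mu=1/(1-\sigma)$, so that $c^*=48\sigma\mu^2$. The letter $C$ denotes positive constants that do not depend on time and may change from line to line.

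## 2 Preliminaries

This section collects the known results that we use. Let $G_1,G_2,\dots$ be independent with $\mathbb P(G_j=r)=(1-\sigma)\sigma^{r-1}$ for $r\ge1$. Their mean is $\mu$ and their variance is $\sigma\mu^2$. Put
$$S_N=G_1+\dots+G_N-N\mu,\qquad \phi(N)=(2\sigma\mu^2N\ln\ln N)^{1/2}.$$
The *discrepancy* of finitely many real numbers is the supremum, over arcs of $\mathbb R/\mathbb Z$, of the absolute difference between the length of the arc and the proportion of the numbers lying in it.

**Lemma 1** [2] If $Y$ is closed and convex and $z\in Y$, then $\|P_Y(\chi)-z\|^2\le\|\chi-z\|^2-\|P_Y(\chi)-\chi\|^2$ for all $\chi$.

**Lemma 2** (a) (Moderate deviations [15, Thm. 3.7.1]) If $N\to\infty$, $x/\sqrt N\to\infty$ and $x/N\to0$, then for either sign $\ln\mathbb P(\pm S_N\ge x)\sim-x^2/(2\sigma\mu^2N)$.

(b) (A consequence of Strassen's law of the iterated logarithm [16]) Almost surely, $\limsup_{l\to\infty}\max_{0\le j\le l}|S_l-S_j|/\phi(l)=1$.

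**Lemma 3** (a) (Erdős–Turán [17, Ch. 2]) For every positive integer $h_0$, the discrepancy of $x_1,\dots,x_N$ is at most an absolute constant times
$$\frac1{h_0}+\sum_{h=1}^{h_0}\frac1{hN}\Big|\sum_{r=1}^N e^{2\pi\mathrm i hx_r}\Big|.$$

(b) (van der Corput [18, Thm. 2.2]) If $F$ is twice continuously differentiable and $0<\lambda\le F''\le2\lambda$ on an interval of length $N\ge1$, then the sum of $e^{2\pi\mathrm iF(r)}$ over the integers $r$ of that interval is $O(N\lambda^{1/2}+\lambda^{-1/2})$.

## 3 Problem Statement

Each agent $i\in\mathcal I$ knows a convex function $f_i:\mathbb R^m\to\mathbb R$ and a closed convex set $X_i$. The problem is to
$$\text{minimize } f(x)=\sum_{i=1}^nf_i(x)\quad\text{subject to } x\in X=\bigcap_{i=1}^nX_i.\tag{1}$$
Its optimal value and optimal set are denoted by $f^*$ and $X^*$. The graph at time $k$ has a nonnegative adjacency matrix $\mathcal A(k)=[a^i_j(k)]$, and $(j,i)$ is an edge when $a^i_j(k)>0$. Write $[b^i_j(k)]=\mathcal A(k)-\sigma I$ and $g(k)=k-\rho_k$. With $\rho$ replaced by $\rho_k$, algorithm (17) of [3] becomes
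$$
\begin{aligned}
v^i(k)&=\sigma x^i(k)+\sum_{j=1}^nb^i_j(k)\,x^j(g(k)),\\
x^i(k+1)&=P_{X_i}[v^i(k)-\alpha_kd_i(k)],
\end{aligned}\tag{2}
$$
where $d_i(k)\in\partial f_i(v^i(k))$ and $x^i(0)\in X_i$.

**Assumption 1** Each $X_i$ is compact, and $X$ contains a closed ball with some center $\bar\chi$ and radius $\delta>0$.

Hence all $X_i$ lie in a ball $\{\|x\|\le H\}$, on which all subgradients of the $f_i$ have norm at most some $L$.

**Assumption 2** Each $\mathcal A(k)$ is doubly stochastic. There is $\eta>0$ such that, for all $i,j,k$, we have $a^i_i(k)\ge\sigma+\eta$, and $a^i_j(k)\ge\eta$ whenever $a^i_j(k)>0$.

Thus each agent also gives positive weight to its own delayed state. The endpoint $a^i_i(k)=\sigma$, which is permitted in [3], is not treated here.

**Assumption 3** There is an integer $M\ge1$ such that the union of the graphs over any $M$ consecutive times is strongly connected.

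**Assumption 4** $\rho_0=0$ and $\rho_{k+1}-\rho_k\in\{0,1\}$ for all $k\ge0$.

Under Assumption 4, both $\rho_k$ and $g(k)$ are nondecreasing. The age of the freshest available information grows by at most one per step, so the largest age observed up to time $k$ is a sequence of this type. A constant delay $\rho$, with the constant initial history used in [3], corresponds to $\rho_k=\min\{k,\rho\}$. We set $\rho_k=0$ for $k<0$.

**Assumption 5** The step sizes are positive and nonincreasing, and $\sum_k\alpha_k^2<\infty$.

Given $\sigma$, $(\rho_k)$ and $(\alpha_k)$, we say that algorithm (2) *solves every instance* if all $x^i(k)$ converge to one point of $X^*$, for all $n$ and $m$, all data satisfying Assumptions 1–3, all initial states and all choices of subgradients.

## 4 Distributed optimization with a growing common delay

Consider the scalar equation
$$y(k+1)=\sigma y(k)+(1-\sigma)y(g(k)).\tag{3}$$
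For an integer $s\ge0$, a *solution from $s$* is a real sequence $y(k)$, $k\ge g(s)$, that satisfies (3) for all $k\ge s$. We call the delay *mixing* if every solution from every $s$ converges. The main result of this section is the following characterization.

**Theorem 1** Suppose that Assumptions 4 and 5 hold. Algorithm (2) solves every instance if and only if the delay is mixing and
$$\sum_{k=0}^\infty\frac{\alpha_k}{\rho_k+1}=\infty.\tag{4}$$
If the delay is not mixing, there is an instance with three agents, $m=1$ and $f_i\equiv0$ in which no agent's state converges, whatever the step sizes.

**Remark 1** In the instance of Theorem 1, the graph is eventually fixed and complete, and a projection acts only once. The agents approach each other and the optimal set, but they never settle. What fails is convergence to a point, which is the conclusion of [3, Thm. 3].

### 4.1 Some necessary lemmas

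Lemma 4 represents solutions of (3) by a random walk. Lemma 5 shows that every long path of this walk collects a large sum of step sizes. Lemma 6 gives a Lyapunov inequality of the same form as (3).

The *backward walk* moves from an integer $t$ to $t-1$ with probability $\sigma$. Otherwise it *jumps* to $g(t-1)$, and then $t-1$ is called a *jump time*. Equivalently, starting from $T_0=t$, in its $j$th stage it visits $T_{j-1},\dots,T_{j-1}-G_j+1$, has the jump time $T_{j-1}-G_j$, and lands at
$$T_j=g(T_{j-1}-G_j).\tag{5}$$
Let $\mathbb P_t$ and $\mathbb E_t$ refer to the walk started at $t$, and let $Z^{[s]}$ be its first position not exceeding $s$. If $t\ge g(s)$, then $Z^{[s]}$ lies in $W(s)=\{g(s),\dots,s\}$.

**Lemma 4** Under Assumption 4, the following statements hold for $t\ge g(s)$.

(a) For any function $\psi$ on $W(s)$, the sequence $t\mapsto\mathbb E_t\psi(Z^{[s]})$ is the unique solution from $s$ that equals $\psi$ on $W(s)$. If $y$ satisfies (3) with "$\le$" for all $k\ge s$, then $y(t)\le\mathbb E_ty(Z^{[s]})$.

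(b) If $y\ge0$ is a solution from $s$, then the walk from $t$, stopped at $Z^{[s]}$, visits $\{y\ge1/2\}$ with probability at most $2y(t)$.

(c) For any set $A$ of integers, $t\mapsto\mathbb P_t(\text{the first jump time smaller than }s\text{ lies in }A)$ is a solution from $s$.

*Proof:* Statements (a) and (c) follow by conditioning on the first move and by induction on $t$. Statement (b) is the maximal inequality for the nonnegative martingale obtained by evaluating $y$ along the stopped walk. ∎

**Lemma 5** Under Assumptions 4 and 5 and condition (4), $g(k)\to\infty$. Moreover, for each $s\ge0$, every path $Z_0>\dots>Z_J=Z^{[s]}$ of the walk with $Z_0$ sufficiently large satisfies $\sum_{l<J}\alpha_{Z_l-1}\ge1$.

*Proof:* Call $k$ *advancing* if $g(k+1)=g(k)+1$. At the other times the values $\rho_k$ are distinct, so these times contribute a finite amount to (4) by the Cauchy–Schwarz inequality. The contribution of the advancing times therefore diverges. In particular, $g(k)\to\infty$.

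If the walk moves from $t$ to $t'$, then $g(t)\le g(t-1)+1\le t'+1$. The number of advancing times in $[t',t)$ is thus $g(t)-g(t')\le\rho_{t'}+1$. By monotonicity, they contribute at most $\alpha_{t'}$ to (4). Hence the advancing times in $[s,Z_0)$ contribute at most
$$\sum_{l=1}^J\alpha_{Z_l}\le\alpha_0+\sum_{l<J}\alpha_{Z_l-1}.$$
Since their contribution tends to infinity with $Z_0$, the claim follows. ∎

Let $e^i(k)=x^i(k+1)-v^i(k)$ and $p(k)=P_X(x^1(k))$. With $Q(k)=0$ for $k<0$, define
$$
\begin{aligned}
Q(k)&=\sum_i\|e^i(k)\|^2+\sigma\sum_{i,j}b^i_j(k)\|x^i(k)-x^j(g(k))\|^2,\\
D(k)&=\Big(\sum_{r=0}^{M-1}Q(k-r)\Big)^{1/2},\qquad \varepsilon(k)=f(p(k))-f^*+D(k)\ge0.
\end{aligned}
$$

**Lemma 6** Under Assumptions 1–5, there is $C_0>0$ such that, for every $z\in X^*$, the bounded sequence
$$U_z(k)=\sum_i\|x^i(k)-z\|^2+\sum_{r=1}^{M-1}\Big(\frac\sigma2\Big)^rQ(k-r)+C_0\sum_{l\ge k}\alpha_l^2$$
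satisfies, for all $k\ge M$,
$$U_z(k+1)\le\sigma U_z(k)+(1-\sigma)U_z(g(k))-\alpha_k\varepsilon(k),\tag{6}$$
$$U_z(k+1)\le2n\|p(k)-z\|^2+CD(k)^2+C_0\sum_{l>k}\alpha_l^2.\tag{7}$$

*Proof:* We first bound the disagreement. If $(j,i)$ is an edge at time $l$, including the case $j=i$, then $b^i_j(l)\ge\eta$ and so $\|x^i(l)-x^j(g(l))\|\le C\sqrt{Q(l)}$. Applying this to the edges $(j,i)$ and $(j,j)$ gives $\|x^i(l)-x^j(l)\|\le C\sqrt{Q(l)}$. The same type of bound follows for $\|v^i(l)-x^i(l)\|$, and hence for $\|x^i(l+1)-x^i(l)\|$. Summing these changes over the last $M$ times and following paths in the union graph, we obtain $\max_{i,j}\|x^i(k)-x^j(k)\|\le CD(k)$.

Next we use the interior-point argument of [2]. Let $x=x^1(k)$ and $\Delta=\max_j\|x-P_{X_j}(x)\|$, so that $\Delta\le CD(k)$. If $\Delta=0$, then $x=p(k)$. Otherwise, for each $j$, the point $(\delta x+\Delta\bar\chi)/(\delta+\Delta)$ is a convex combination of $P_{X_j}(x)$ and $\bar\chi+\delta(x-P_{X_j}(x))/\Delta\in X$. It therefore lies in $X$, which gives $\|x-p(k)\|\le2H\Delta/\delta$. Consequently,
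$$\|v^i(k)-p(k)\|+\|e^i(k)\|\le CD(k)\quad\text{for all }i,\tag{8}$$
and (7) follows.

By Lemma 1 and the subgradient inequality,
$$\|x^i(k+1)-z\|^2\le\|v^i(k)-z\|^2-\|e^i(k)\|^2-2\alpha_k[f_i(v^i(k))-f_i(z)]+2\alpha_kL\|e^i(k)\|.$$
For convex weights $\lambda_l$, we have the identity
$$\Big\|\sum_l\lambda_l\chi_l\Big\|^2=\sum_l\lambda_l\|\chi_l\|^2-\sum_{l<l'}\lambda_l\lambda_{l'}\|\chi_l-\chi_{l'}\|^2.$$
Apply it to $v^i(k)-z$, keep only the pairs involving the undelayed state, and sum over $i$. The columns of $[b^i_j(k)]$ sum to $1-\sigma$. Writing $V(k)=\sum_i\|x^i(k)-z\|^2$ and using (8), we get
$$V(k+1)\le\sigma V(k)+(1-\sigma)V(g(k))-Q(k)-2\alpha_k[f(p(k))-f^*]+C\alpha_kD(k).$$

Now form $U_z(k+1)-\sigma U_z(k)-(1-\sigma)U_z(g(k))$ and discard the nonpositive $Q$-terms that come from $U_z(g(k))$. Let $\kappa=(\sigma/2)^M$. The coefficient of $Q(k)$ is at most $\sigma/2-1\le-\kappa$. For $1\le r<M$, the coefficient of $Q(k-r)$ is at most $(\sigma/2)^{r+1}-\sigma(\sigma/2)^r\le-\kappa$. The whole expression is thus at most
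$$-\kappa D(k)^2-2\alpha_k[f(p(k))-f^*]+C\alpha_kD(k)-C_0\alpha_k^2.$$
Taking $C_0=(C+1)^2/(4\kappa)$ gives (6). ∎

### 4.2 Proof of Theorem 1

*Sufficiency.* Let $\ell(z)=\limsup_kU_z(k)$. We claim that $\inf_{z\in X^*}\ell(z)=0$. Suppose instead that this infimum is $2\gamma>0$. By (7), the compactness of $X$ and the continuity of $f$, there are a nonempty finite set $F\subset X^*$, a number $\varepsilon_0>0$ and a time $k_1\ge M$ such that
$$k\ge k_1\text{ and }\varepsilon(k)\le\varepsilon_0\quad\Longrightarrow\quad\min_{z\in F}U_z(k+1)\le\gamma.\tag{9}$$
Choose $\zeta>0$ with $2\zeta|F|<\min\{\varepsilon_0,\gamma\}$. Since $g(k)\to\infty$, there is $s\ge k_1$ such that every summand of
$$Y(k)=\sum_{z\in F}[\ell(z)+\zeta-U_z(k)]$$
is nonnegative for $k\ge g(s)$. By (6),
$$Y(k+1)\ge\sigma Y(k)+(1-\sigma)Y(g(k))+\alpha_k\varepsilon(k),\qquad k\ge s.\tag{10}$$

Take $s'>s$ so large that the conclusion of Lemma 5 for $s$ holds for all paths starting in $W(s')$. By Lemma 4(a), $t\mapsto\mathbb E_tU_z(Z^{[s']})$ is a solution from $s'$ that dominates $U_z(t)$. It converges because the delay is mixing, and its limit is at least $\ell(z)$. Hence $\mathbb E_tY(Z^{[s']})\le2\zeta|F|$ for large $t$, and some $Z_0\in W(s')$ has $Y(Z_0)\le2\zeta|F|$.

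Starting from $Z_0$, move from each position $k+1>s$ to whichever of $k$ and $g(k)$ has the smaller value of $Y$. By (10), $Y$ does not increase along this path, and
$$\sum_{l<J}\alpha_{Z_l-1}\,\varepsilon(Z_l-1)\le Y(Z_0)<\varepsilon_0.$$
By Lemma 5, $\varepsilon(Z_l-1)\le\varepsilon_0$ for some $l<J$. Then (9) gives $Y(Z_l)\ge\gamma>Y(Z_0)$, a contradiction.

Thus there are $z_r\in X^*$ with $\ell(z_r)\to0$, and by compactness we may assume $z_r\to z^*\in X^*$. For all $i$ and $r$,
$$\limsup_k\|x^i(k)-z^*\|\le\sqrt{\ell(z_r)}+\|z_r-z^*\|,$$
so all agents converge to $z^*$.

*Necessity of (4).* Suppose that $B(k)=\sum_{l<k}\alpha_l/(\rho_l+1)$ is bounded. Take $f_i(x)=x$, $x^i(0)=0$ and $X_i=[-H,H]$ with $H>\mu\sup_kB(k)$. By monotonicity, $B(k+1)-B(g(k))\ge\alpha_k$. Hence
$$\mu B(k+1)\ge\sigma\mu B(k)+(1-\sigma)\mu B(g(k))+\alpha_k.$$
Induction gives $x^i(k)\ge-\mu B(k)$, so the agents stay away from the unique minimizer $-H$.

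*Necessity of mixing.* Let $y$ be a nonconvergent solution from $s$, extended arbitrarily to all $k\ge0$. For $l\ge0$, let $y_l$ vanish for $k\le l$, equal $1$ at $l+1$, and satisfy (3) for $k>l$. Then $0\le y_l\le1$ and
$$y=y(0)+\sum_{l<s}\big[y(l+1)-\sigma y(l)-(1-\sigma)y(g(l))\big]\,y_l.$$
So some $y_l$ does not converge. Fix this $l$, put $\lambda=(1-\sigma)/2$, and take
$$f_i\equiv0,\quad X_1=[-1,\lambda/2],\quad X_2=X_3=[-1,1],\quad x(0)=(0,1,-1).$$
Let $\mathcal A(k)=I$ for $k<l$. At time $l$, let $a^1_2=a^2_1=\lambda$, $a^1_1=a^2_2=1-\lambda$ and $a^3_3=1$. For $k>l$, let $\mathcal A(k)=\sigma I+(1-\sigma)\mathbf 1\mathbf 1^T/3$. Assumptions 1–3 hold with $\eta=(1-\sigma)/3$ and $M=l+2$.

The states are constant up to time $l$, and $x(l+1)=(\lambda/2,1-\lambda,-1)$. For $k>l$ we have $v^i(k)=\sigma x^i(k)+(1-\sigma)x_{\rm ave}(g(k))$, where $x_{\rm ave}$ is the average state. By induction, $x_{\rm ave}=-\lambda y_l/6$ takes values in $[-1,0]\subset X$ and no further projection acts. Thus $x_{\rm ave}$ does not converge. Each difference $x^i(k)-x_{\rm ave}(k)$ is multiplied by $\sigma$ at every step $k>l$, so no $x^i(k)$ converges. ∎

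## 5 Critical growth of the common delay

By Theorem 1, it remains to decide which delays are mixing. The next two theorems give the threshold in the worst case and for power laws.

**Theorem 2** (a) If Assumption 4 holds and $\limsup_k\rho_k^3/(k\ln\ln k)<c^*$, then the delay is mixing. Hence algorithm (2) solves every instance for all step sizes satisfying Assumption 5 and (4), for example $\alpha_k=(k+1)^{-2/3}$.

(b) There is a delay that satisfies Assumption 4, has $\rho_k^3\sim c^*k\ln\ln k$, and is not mixing. For this delay, no step sizes make algorithm (2) solve every instance.

**Theorem 3** Let $\rho_k=\lfloor k^\beta\rfloor$ with $0<\beta<1/2$. There are step sizes for which algorithm (2) solves every instance if and only if $\beta\le1/3$.

**Remark 2** The threshold does not depend on the number of agents, the dimension or the constraint sets. The exponent in [11, 12] and in Theorem 3 might suggest that $\sum_k(\rho_k+1)^{-3}=\infty$ is sufficient for mixing. The delay in Theorem 2(b) satisfies this condition and is not mixing.

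**Remark 3** The lower bounds concern algorithm (2), not all distributed algorithms. Theorem 2(b) is a worst-case statement and does not assert that every faster delay fails. For power laws with $1/2<\beta\le1$, Assumption 5 and (4) are incompatible by the Cauchy–Schwarz inequality. The case $\beta=1/2$ is not treated.

### 5.1 Some necessary lemmas

Lemma 7 shows that one walk cannot overtake another without meeting it, and Lemma 8 turns this into a contraction estimate. Lemmas 9 and 10 prepare the two lower bounds.

**Lemma 7** Under Assumption 4, consider walks (5) started at $a<b$ and driven by $(G_j)$ and $(G'_j)$, respectively. If $\sum_{j=1}^N(G'_j-G_j)\ge b-a$, then the second walk visits one of the points $T_0,\dots,T_N$ of the first.

*Proof:* Suppose not, and let $T'_j$ be the points (5) of the second walk. Assume $T'_{j-1}>T_{j-1}$ for some $j\le N$. The second walk avoids $T_{j-1}$, so $T'_{j-1}-G'_j\ge T_{j-1}>T_{j-1}-G_j$. Since $g$ has increments in $\{0,1\}$ and $T'_j\ne T_j$,
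$$0<T'_j-T_j\le T'_{j-1}-T_{j-1}-(G'_j-G_j).$$
By induction, $0<b-a-\sum_{j\le N}(G'_j-G_j)$, a contradiction. ∎

**Lemma 8** Under the hypotheses of Theorem 2(a), there is an integer $\Lambda\ge2$ with the following property. For all sufficiently large $s$ and every solution $y$ from $s$, the oscillation $\omega(k)=\max_{W(k)}y-\min_{W(k)}y$ satisfies
$$\omega(\Lambda s)\le\Big(1-\frac{1-\sigma}{2\ln(\Lambda s)}\Big)\omega(s).\tag{11}$$

*Proof:* Choose $0<c<c^*$ with $\rho_k^3\le ck\ln\ln k$ for all large $k$. Choose $\theta$ and $\Lambda$ with $c/c^*<\theta<1-\Lambda^{-2/3}$. Put
$$K=\Lambda s,\quad R=(cK\ln\ln K)^{1/3},\quad N=\Big\lfloor\frac{3\theta K}{2R}\Big\rfloor,\quad x=\frac{R+2}4,\quad p=\frac1{\ln K}.$$
Let $E^-=\{S_N\le-x\}$ and $E^+=\{S_N\ge x\}$. As $s\to\infty$,
$$\frac{x^2}{2\sigma\mu^2N}\sim\frac{R^3}{48\sigma\mu^2\theta K}=\frac c{\theta c^*}\ln\ln K.$$
Since $c<\theta c^*$, Lemma 2(a) gives $\mathbb P(E^\pm)\ge p$ for large $s$.

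*Step 1: on $E^-$, a walk started at $a\in[K-3R,K]$ has $T_N>s$.* Otherwise, let $J\le N$ be the first index with $T_J\le s$. For $j\le J$,
$$T_{j-1}-T_j\le G_j+R\,(T_{j-1}/K)^{1/3}.$$
On $E^-$ we have $\sum_{j\le N}G_j\le\mu N=o(K)$, so $T_j=(1-o(1))T_{j-1}$ uniformly in $j\le J$. The mean value theorem gives
$$T_{j-1}^{2/3}-T_j^{2/3}\le\big(\tfrac23+o(1)\big)\big(RK^{-1/3}+s^{-1/3}G_j\big).$$
Summing over $j\le J$ yields $a^{2/3}-s^{2/3}\le(\theta+o(1))K^{2/3}$. For large $s$, this contradicts $\theta<1-\Lambda^{-2/3}$.

*Step 2: nearby points.* If $\omega(s)=0$, then $y$ is constant. Otherwise, normalize $y$ to have minimum $0$ and maximum $1$ on $W(s)$, so that $0\le y\le1$ everywhere. We claim that
$$|y(a)-y(b)|\le1-p/2\quad\text{if }K-3R\le a\le b\le K\text{ and }b-a\le R/2+1.\tag{12}$$
If this fails, then, after replacing $y$ by $1-y$ if necessary, $y(a)<p/2$ and $1-y(b)<p/2$. By Lemma 4(b), some outcome in $E^-$ keeps the stopped walk from $a$ in $\{y<1/2\}$. By the same lemma applied to $1-y$, some outcome in $E^+$ keeps the stopped walk from $b$ in $\{y>1/2\}$. Since $2x\ge b-a$, Lemma 7 and Step 1 show that these two paths share a point larger than $s$. This is impossible, so (12) holds.

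*Step 3: all points of $W(K)$.* Let $t<t'$ lie in $W(K)$. If $t'-t\le R/2$, then (12) applies directly. Otherwise, $a=g(t'-1)$ satisfies $K-3R\le a\le g(K)\le t$ and $t-a\le R/2+1$. By (3) and (12),
$$|y(t')-y(t)|\le\sigma|y(t'-1)-y(t)|+(1-\sigma)|y(a)-y(t)|\le1-(1-\sigma)p/2.$$
This proves (11). ∎

**Lemma 9** Let $\hat S_l=\lfloor l\mu\rfloor-(G_1+\dots+G_l)$. There are integers $w_j$ with $w_0=1$, $w_j-w_{j-1}\in\{0,1\}$ and $w_j\sim\phi(j)$, and an index $j_0\ge1$, such that with probability at least $3/4$,
$$|\hat S_l-\hat S_j|<w_{l-1}\quad\text{for all }l>j\ge j_0.\tag{13}$$

*Proof:* Let $R_l=\max_{j\le l}|\hat S_l-\hat S_j|$. Since $|\hat S_l+S_l|\le1$, Lemma 2(b) provides $3\le l_1<l_2<\cdots$ such that
$$\mathbb P\big(R_l\ge(1+1/i)\phi(l)\text{ for some }l\ge l_i\big)\le2^{-i-2}.$$
Put $\psi(l)=(1+1/i)\phi(l)$ for $l_i\le l<l_{i+1}$, and $\psi(l)=0$ for $l<l_1$. With probability at least $3/4$, we have $R_l<\psi(l)$ for all $l\ge l_1$. Also $\psi\sim\phi$, and $\psi(l+1)-\psi(l)\le1$ for large $l$.

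Set $w_j=w_{j-1}+1$ if $w_{j-1}<\psi(j+1)$, and $w_j=w_{j-1}$ otherwise. Since $\psi(j)=o(j)$, the second case occurs for arbitrarily large $j$. From one such large $j$ onward, induction gives $w_j\ge\psi(j+1)$. Moreover, $w_j\le1+\max_{l\le j+1}\psi(l)$. Thus $w_j\sim\phi(j)$, and any sufficiently large $j_0$ works. ∎

For the next lemma, let $\rho_k=\lfloor k^\beta\rfloor$ with $1/3<\beta<1/2$. Put $q=1/\beta$, $\nu=3-q\in(0,1)$, $\gamma=\min\{\nu/2,1-\nu\}$ and
$$k_r=\lceil r^q\rceil,\qquad\Phi(k)=\sum_{l=0}^{k-1}\frac1{\rho_l+\mu},\qquad I_i=\{i^2+1,\dots,(i+1)^2\}.$$
Thus $\rho_k=r$ exactly when $k_r\le k<k_{r+1}$.

**Lemma 10** The numbers $\Phi(k_r)$, $r\in I_i$, have discrepancy $O(i^{-\gamma})$.

*Proof:* We have $\Phi(k_r)=\sum_{l<r}(k_{l+1}-k_l)/(l+\mu)$. By summation by parts, replacing each $k_l$ by $l^q$ changes this sum by a constant plus $O(1/r)$. The new summand is $ql^{q-2}+c'l^{q-3}+O(l^{q-4})$ for a constant $c'$. Euler summation then gives constants $c_0,c_1$ with
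$$\Phi(k_r)=F(r)+O(r^{-\nu}),\qquad F(r)=\frac q{q-1}r^{q-1}+c_1r^{q-2}+c_0.$$
On $[i^2,(i+1)^2]$ we have $F''\sim q(q-2)i^{-2\nu}$ uniformly. By Lemma 3(b),
$$\frac1{|I_i|}\Big|\sum_{r\in I_i}e^{2\pi\mathrm ihF(r)}\Big|=O\big(h^{1/2}i^{-\nu}+h^{-1/2}i^{\nu-1}\big).$$
Lemma 3(a) with $h_0=\lceil i^{2\nu/3}\rceil$ bounds the discrepancy of the numbers $F(r)$ by $O(i^{-2\nu/3}+i^{\nu-1})$. Moving each number by $O(i^{-2\nu})$ changes the discrepancy by $O(i^{-2\nu})$. ∎

### 5.2 Proofs of Theorems 2 and 3

*Proof of Theorem 2(a):* A solution from some time is also a solution from every later time. Apply (11) with $s=\Lambda^i$ for all large $i$. Since $\sum_i1/\ln\Lambda^{i+1}=\infty$, we get $\omega(\Lambda^i)\to0$. By Lemma 4(a), all values after time $\Lambda^i$ lie in an interval of length $\omega(\Lambda^i)$, so the solution converges. The statement about the algorithm follows from Theorem 1. The step sizes $(k+1)^{-2/3}$ satisfy (4) because $\sum_{k\ge3}k^{-1}(\ln\ln k)^{-1/3}=\infty$. ∎

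*Proof of Theorem 2(b):* We place all increments of the delay next to two interlaced sequences of times. Viewed backward, each increment pulls nearby walks toward the corresponding sequence, and this keeps two families of walks apart.

*Step 1: the delay.* Take $w_j$ and $j_0$ from Lemma 9. Put $h_j=w_j-w_{j-1}$ and $\mu_j=\lfloor j\mu\rfloor-\lfloor(j-1)\mu\rfloor\ge1$. Define
$$t_0=4,\qquad t'_j=t_j+2w_j,\qquad t_{j+1}=t'_j+w_j+w_{j+1}+\mu_{j+1}.$$
Let $\rho_k=\min\{k,4\}$ for $0\le k<t_1$. For each $j\ge1$, let $\rho_k-\rho_{k-1}=h_j$ at the four times $k=t_j,\ t_j+1,\ t'_j,\ t'_j+1$. At all other times $k\ge t_1$, let $\rho_k=\rho_{k-1}$. All the listed times are distinct, so Assumption 4 holds.

Since $t_j-t_{j-1}=4w_j+O(1)$, we have $t_j\sim\frac83j\phi(j)$. For $t_j\le k<t_{j+1}$, we have $\rho_k\sim4\phi(j)$ and $\ln\ln k\sim\ln\ln j$. Therefore
$$\frac{\rho_k^3}{k\ln\ln k}\sim\frac{24\,\phi(j)^2}{j\ln\ln j}=c^*.$$

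Let $(\bar t_j)$ denote either $(t_j)$ or $(t'_j)$. We have $\rho_{t_j}=4w_{j-1}+h_j$ and $\rho_{t'_j}=4w_{j-1}+3h_j$, so in both cases $\rho_{\bar t_j}=\bar t_j-\bar t_{j-1}-\mu_j$. It follows that, for $j\ge1$ and integers $|u|\le w_j$,
$$g(\bar t_j+u)=\bar t_{j-1}+\mu_j+u-h_j\operatorname{sgn}u.\tag{14}$$

*Step 2: confinement.* Fix $J>j_0$. Start the walk at $g(\bar t_J)$ and drive it by $G_J,G_{J-1},\dots,G_{j_0+1}$, in this order. Write its successive jump times as $\bar t_j+u_j$ for $j=J-1,\dots,j_0$, and put $u_J=0$. By (14), as long as $|u_j|\le w_j$,
$$u_{j-1}=u_j-h_j\operatorname{sgn}u_j+\hat S_j-\hat S_{j-1}.\tag{15}$$
We claim that on the event (13), for both signs and all $j_0\le j<J$,
$$\pm u_j\le w_j+\max_{j<l\le J}\big[\pm(\hat S_l-\hat S_j)-w_{l-1}\big].\tag{16}$$
By (13), this implies $|u_j|<w_j$.

For $j=J-1$, (16) holds with equality. Suppose that it holds for some $j>j_0$. Then (15) applies, and since $u_j$ is an integer and $h_j\in\{0,1\}$,
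$$\pm u_{j-1}\le\max\{\pm u_j-h_j,\,0\}\pm(\hat S_j-\hat S_{j-1}).$$
Using (16) and $w_j-h_j=w_{j-1}$, the first entry of the maximum gives the terms $l>j$ of (16) for $j-1$. The second entry gives the term $l=j$. This proves the claim.

*Step 3: a nonconvergent solution.* Let $s=t'_{j_0}+w_{j_0}$ and $A=\{k:k<t_{j_0}+w_{j_0}\}$. On the event (13), the jump times with $j>j_0$ exceed $t_{j_0+1}-w_{j_0+1}>s$. The first jump time smaller than $s$ is thus $\bar t_{j_0}+u_{j_0}$. It lies in $A$ if $\bar t=t$, and outside $A$ if $\bar t=t'$. The solution $y$ in Lemma 4(c) therefore satisfies
$$y(g(t_J))\ge\tfrac34,\qquad y(g(t'_J))\le\tfrac14\qquad\text{for all }J>j_0.$$
So the delay is not mixing, and the last statement of Theorem 1 completes the proof. ∎

*Proof of Theorem 3:* Assumption 4 holds, and the case $\beta\le1/3$ follows from Theorem 2(a). For $1/3<\beta<1/2$, it suffices by Theorem 1 to show that the delay is not mixing. We show that $\Phi$ is nearly preserved modulo $1$ along the walk, up to a deterministic shift.

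Fix a large integer $i_0$ and let $s=k_{i_0^2+1}$. For $J>i_0$, take any $K_0$ with $\rho_{K_0}=J^2$ and start the walk at $g(K_0)$. Its jump times are $K_{j+1}=g(K_j)-G_{j+1}$. Let $\tau$ be the first index with $K_\tau<s$, and put
$$r_j=\rho_{K_j},\qquad\xi_j=\frac{G_{j+1}-\mu}{r_j+\mu}.$$
All implied constants below depend only on $\beta$ and $\sigma$.

*Step 1: random fluctuations.* A given value $r$ occurs among the $r_j$, $j<\tau$, at most $1+(k_{r+1}-k_r)/r=O(r^{1-\nu})$ times. The $\xi_j$ are martingale differences, and those with $r_j\in I_i$ have total conditional variance $O(i^{-1-2\nu})$. Consider the following events.

1. $G_{j+1}\le\sqrt{r_j}$ for all $j<\tau$.
2. For each $i\ge i_0$, all partial sums of the $\xi_j$ with $r_j\in I_i$ have absolute value at most $i^{-\nu/2}$.
3. $|\sum_{j<\tau}\xi_j|\le1/20$.

By a union bound, the first fails with probability $O(\sum_{r>i_0^2}r^{1-\nu}\sigma^{\sqrt r})$. By Doob's inequality, the second fails with probability $O(\sum_{i\ge i_0}i^{-1-\nu})$ and the third with probability $O(i_0^{-2\nu})$. For large $i_0$, all three hold with probability at least $3/4$, uniformly in $J$ and $K_0$. We work on this event.

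*Step 2: increments of the delay.* Since $K_j-K_{j+1}\le r_j+\sqrt{r_j}<k_{r_j}-k_{r_j-1}$, we have $r_{j+1}\in\{r_j,r_j-1\}$. So for each $r\in(i_0^2,J^2]$, exactly one $j<\tau$ has $r_j=r$ and $r_{j+1}=r-1$. For this $j$, put
$$u_r=\Phi(k_r)-\Phi(K_{j+1})=\frac{k_r-K_{j+1}}{r-1+\mu}\in(0,\,1+r^{-1/2}].$$
The definition of $\Phi$ gives the exact identity
$$\Phi(K_j)-\Phi(K_{j+1})=1+\xi_j+\begin{cases}u_{r_j}/(r_j+\mu),&r_{j+1}=r_j-1,\\0,&r_{j+1}=r_j.\end{cases}\tag{17}$$

Fix $i_0\le i<J$. The terms $u_r/(r+\mu)$ with $r\in I_i$ sum to $O(1/i)$. By (17) and the second event, there is a number $\Theta_i$ such that
$$u_r\equiv\Phi(k_r)-\Theta_i+O(i^{-\nu/2})\pmod 1\qquad\text{for all }r\in I_i.$$
Hence $u_r$ is within $O(i^{-\nu/2})$ of the fractional part of $\Phi(k_r)-\Theta_i$, unless this fractional part is within $O(i^{-\nu/2})$ of $0$ or $1$. Discrepancy is invariant under translation. By Lemma 10, the exceptional $r$ therefore form a proportion $O(i^{-\gamma})$ of $I_i$, and the fractional parts have mean $1/2+O(i^{-\gamma})$. Since $1/(r+\mu)=i^{-2}+O(i^{-3})$ on $I_i$, we obtain
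$$\sum_{r\in I_i}\frac{u_r-1/2}{r+\mu}=O(i^{-1-\gamma}).$$
For large $i_0$, the sum of these errors over $i\ge i_0$ has absolute value at most $1/20$.

*Step 3: a nonconvergent solution.* Sum (17) over $j<\tau$. With probability at least $3/4$, the number $\Phi(K_\tau)$ is within $1/10$, modulo $1$, of the deterministic number
$$\Phi(K_0)-\frac12\sum_{i_0^2<r\le J^2}\frac1{r+\mu}.\tag{18}$$
As $K_0$ ranges over the times with $\rho_{K_0}=J^2$, the number (18) moves in steps of $1/(J^2+\mu)$ through an interval of length greater than $1$. We may thus place it within $1/10$ of an integer, or within $1/10$ of an integer plus $1/2$.

Let $A$ be the set of $k\ge0$ for which $\Phi(k)$ is within $1/4$ of an integer. For the two choices of $K_0$, the solution in Lemma 4(c) is, respectively, at least $3/4$ and at most $1/4$ at $g(K_0)$. This holds for every $J>i_0$, so the solution does not converge. ∎

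## 6 Examples

The following examples are direct consequences of the theorems, and no simulation is involved. Case III of [3] uses self-weights of at least $0.8$ and $\sigma=0.6$, so the margin required by Assumption 2 is present. Table I lists the critical constant for this value of $\sigma$ and for two others considered there.

Table I: The critical constant

| $\sigma$ | 0.2 | 0.4 | 0.6 |
|---|---|---|---|
| $c^*$ | 15 | 160/3 | 180 |

For $\rho_k=\lfloor k^{1/3}\rfloor$, the step sizes $\alpha_k=(k+1)^{-2/3}$ solve every instance. The step sizes $\alpha_k=1/(1+2k)$ used in [3] do not, because (4) fails.

For $\rho_k=\lfloor k^{2/5}\rfloor$, the step sizes $\alpha_k=(k+1)^{-3/5}$ satisfy both Assumption 5 and (4). Nevertheless, the delay is not mixing, and the three-agent instance of Theorem 1 oscillates forever. Neither condition in Theorem 1 therefore implies the other.

## 7 Conclusions

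We have determined how far the bounded-delay theorem of [3] extends to common delays with increments in $\{0,1\}$, when the self-weights are uniformly larger than $\sigma$ and the step sizes are nonincreasing and square summable. Convergence for all instances is equivalent to a step-size condition together with the convergence of all solutions of one scalar equation. The worst-case critical delay is $(48\sigma(1-\sigma)^{-2}k\ln\ln k)^{1/3}$, and convergence can already fail at the critical constant. The endpoint $a^i_i(k)=\sigma$ and the power law $\lfloor\sqrt k\rfloor$ are left open.
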